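\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vA}{\mathbf{A}}\newcommand{\vB}{\mathbf{B}}
\newcommand{\vG}{\mathbf{G}}\newcommand{\vO}{\mathbf{O}}
\newcommand{\vP}{\mathbf{P}}\newcommand{\vS}{\mathbf{S}}
\newcommand{\vV}{\mathbf{V}}\newcommand{\vW}{\mathbf{W}}
\newcommand{\vY}{\mathbf{Y}}\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\cost}{cost}
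\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[The cost of rearranging passive particles]{The cost of rearranging many passive particles in a viscous fluid with a single active one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far one active sphere must travel in order to rearrange $M$ passive ones. We use the far-field model of Stokes flow in the whole space, in which passive particles do not affect each other, and we require all distances to stay above a fixed value $R$. If the initial and final configurations are spaced by a sufficiently large multiple of $R$ and lie in a cube of volume $O(M)$, a path of length $O(M)$ reaches the target exactly, although the particles may have to cross distances of order $M^{1/3}$. This is optimal up to a logarithm: with high probability, a random permutation of a randomly perturbed lattice needs a total length of order at least $M/\log M$, whatever the number of active particles.
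\end{abstract}

\maketitle

\section{Introduction}
A sphere dragged through a viscous fluid, for instance by an optical trap, displaces every particle suspended around it, and can therefore be used to manipulate objects that it never touches. Walker, Ishimoto, Gaffney, and Moreau \cite{Walker} showed that one passive sphere can be controlled in this way, and examined the efficiency of the elementary moves. In the far-field model, controllability of two passive spheres was established by explicit moves in \cite{SZAM} and by the Lie algebra rank condition in \cite{ZSM}. When Zoppello, Shum, and Morandotti \cite{ZSM} turn to large populations, they keep a fixed fraction of the particles active, having in mind situations in which fewer controls would not be effective.

This raises a question that a rank condition cannot answer: \emph{how does the distance travelled by a single active particle grow with the number $M$ of passive particles that it has to rearrange?} This distance determines both the minimal time under a speed limit and the minimal energy in a given time. At a fixed density, a typical permutation displaces most particles by a distance of order $M^{1/3}$, so carrying them one at a time leads to $M^{4/3}$. Since a permutation contains about $M\log M$ bits, one may also suspect that no strategy does better than $M\log M$.

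In the first part of the paper we show that a bounded length per particle is enough. Let $a$ be the radius of the particles and let $R\ge a$ be the separation that has to be maintained. Consider two configurations in a cube of side $L\ge s$ whose mutual distances are at least $s\ge\kappa R$, where $\kappa$ is a large absolute constant. Theorem~\ref{thm:upper} joins them by a trajectory of the far-field model along which the active particle travels at most $CL^3/(as)$. If $L$ is of order $sM^{1/3}$, this is of order $Ms^2/a$. The particles are allowed to leave the cube during the motion.

In the second part we show that, for fixed $s/R$, this bound is optimal up to a factor $\log M$, including its dependence on $a$. By Theorem~\ref{thm:lower}, with high probability a random permutation of a randomly perturbed lattice requires a total length at least $cMs^2/(a\log M)$, for any number of active particles. Thus, in the worst case, many active particles save at most a logarithmic factor in total length. On the other hand, at least of order $M/\log M$ of them are needed if the task has to be done at bounded speed in bounded time, which supports the scaling chosen in \cite{ZSM}. We do not know whether the logarithm can be removed.

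The upper bound rests on two operations. In a single tour, of length $O(M)$, the active particle can give each passive one a prescribed bounded displacement. By circling the whole cloud, it can also flatten it into a single layer. The layer has width $M^{1/2}$, and the cost of flattening is the square of this width, again $O(M)$. We use a tour to write routing instructions in the fine digits of the horizontal positions, and the flattening magnifies these digits for all the particles at once. The lower bound comes from the separation constraint: a disordered cluster cannot undergo a large linear deformation without violating it.

The closest results that we know for arbitrarily many particles are those of Dorsz and Glass \cite{DG} on point vortices, and of Mertz, Nersesyan, and Rissel \cite{MNR} on general singular kernels. They prove exact controllability by means of a single particle; their methods use close encounters, which are forbidden here, and do not address the growth of the cost. We borrow from them the scheme of treating the particles one after the other and concluding by a topological argument. Glass and Horsin \cite{GH} deform regions of a Stokes fluid approximately, using boundary controls. The cost of permutations has been studied for incompressible flows that can be chosen freely \cite{Shnirelman,Zizza} and for combinatorial models of particles pushed against obstacles \cite{Becker,Fekete}. We know of no earlier estimate, in terms of $M$, for the model of \cite{ZSM}. Our construction also uses classical ideas: Bene\v s networks \cite{Benes}, the digit reversal and scrambling of low-discrepancy nets \cite{Owen}, averaging, and hyperbolic shadowing \cite{Palmer}. The lower bound is close in spirit to the Lagrangian estimates of Crippa and De Lellis \cite{CDL}.

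\section{Preliminaries}
We write $B_r(\vy)$ for the open ball in $\R^3$ with centre $\vy$ and radius $r$, and $B_r=B_r(\mathbf 0)$. Paths are piecewise $C^1$. We recall two classical facts, the first with its short proof.

\begin{lemma}[{Bene\v s, \cite{Benes}}]\label{lem:benes}
Let $\pi$ be a permutation of a finite product $X_0\times X_1\times\dots\times X_k$ that does not change the coordinate in $X_0$. Then there are permutations $\beta_i,\beta_i'$, $i=1,\dots,k$, changing only the coordinate in $X_i$, such that
\[
\beta_k'\circ\dots\circ\beta_1'\circ\pi=\beta_k\circ\dots\circ\beta_1 .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise, let $\bar x$ denote $x$ with its coordinate in $X_1$ deleted, and form a bipartite multigraph with one edge from $\bar x$ to $\overline{\pi(x)}$ for each $x$. It is regular of degree $\#X_1$, so by K\H{o}nig's theorem its edges have a proper colouring $x\mapsto c(x)\in X_1$. Define $\beta_1(x)$ and $\beta_1'(\pi(x))$ by replacing the $X_1$-coordinate of $x$ and of $\pi(x)$, respectively, by $c(x)$. These maps are permutations, and $\beta_1'\circ\pi\circ\beta_1^{-1}$ does not change the coordinate in $X_0\times X_1$. We conclude by induction.
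\end{proof}

\begin{theorem}[{Potential of an ellipsoid, \cite[Chapter VII]{Kellogg}}]\label{thm:newton}
Let $E=\{\vx:\sum_i x_i^2/\alpha_i^2\le1\}$. For $\vy\in E$,
\[
\int_E\frac{\dd\vx}{|\vy-\vx|}=\mathrm{const}-\frac12\sum_{i=1}^3p_iy_i^2,\qquad
p_i=\int_0^\infty\frac{2\pi\alpha_1\alpha_2\alpha_3\,\dd t}{(\alpha_i^2+t)\prod_{k}(\alpha_k^2+t)^{1/2}} .
\]
\end{theorem}

\section{The model}
We consider the system derived in \cite{ZSM} for $N$ active and $M$ passive spheres of radius $a$, with centres $\vx_i$ and $\vy_j$:
\begin{equation}\label{system}
\begin{cases}
\dot\vx_i=\vu_i, & i=1,\dots,N,\\[1mm]
\dot\vy_j=\sum_{i=1}^N\vG(\vy_j-\vx_i)\vu_i, & j=1,\dots,M,
\end{cases}
\qquad
\vG(\vd)\coloneqq\frac{3a}{4}\bigg(\frac{\I}{|\vd|}+\frac{\vd\otimes\vd}{|\vd|^3}\bigg).
\end{equation}
The controls $\vu_i$ belong to $L^\infty([0,T];\R^3)$. We write $\vY=(\vy_1,\dots,\vy_M)$, and denote by $\vz$ the configuration of all $N+M$ particles. As in \cite{ZSM}, a trajectory is \emph{well separated} if all the distances between particles, of either type, exceed $R$ at all times.

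\begin{definition}
A family of points is \emph{$s$-spaced} if their mutual distances are at least $s$. The \emph{length} of a trajectory of \eqref{system} is $\ell\coloneqq\sum_i\int_0^T|\vu_i|\,\dd t$. We denote by $\cost_R(\vz^\circ,\vz^f)$ the infimum of the lengths of the well separated trajectories from $\vz^\circ$ to $\vz^f$.
\end{definition}

Trajectories can be reparametrized, concatenated, and reversed, so $\cost_R$ is symmetric and satisfies the triangle inequality. For $N=1$, the infimum of the time needed under the constraint $|\vu|\le U$ is $\cost_R/U$, and that of $\int_0^T|\vu|^2\,\dd t$ is $\cost_R^2/T$. The system is invariant under Euclidean motions, and under dilations of all lengths including $a$.

It is convenient to have a flow defined on the whole space. Fix a smooth function $\chi$ that vanishes near the origin and equals $1$ outside $B_1$, and set $\widetilde\vG\coloneqq\chi\vG$. Then
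\begin{equation}\label{symbol}
|\nabla^k\widetilde\vG(\vd)|\le C_k\,a\,(1+|\vd|)^{-1-k}.
\end{equation}
For a path $\gamma$, let $\Phi_\gamma$ be the diffeomorphism of $\R^3$ obtained by solving $\dot\vy=\widetilde\vG(\vy-\gamma)\dot\gamma$ along the whole path. Concatenating paths composes these maps, and reversing a path inverts its map. The cutoff has no effect on particles that stay at distance at least $1$ from the active one.

Since $\vG(\vd)=\frac{3a}{2|\vd|}\I-\frac{3a}4\operatorname{Hess}|\vd|$, for a closed path $\gamma$ and a point $\vy$ outside it we have
\begin{equation}\label{circ}
\oint_\gamma\vG(\vy-\vx)\,\dd\vx=\frac{3a}2\,\vW_\gamma(\vy),\qquad \vW_\gamma(\vy)\coloneqq\oint_\gamma\frac{\dd\vx}{|\vy-\vx|}.
\end{equation}
If $\gamma$ is the oriented boundary of a flat region $\Sigma\not\ni\vy$ with unit normal $\vn$, Green's formula gives
\begin{equation}\label{green}
\vW_\gamma(\vy)=-\vn\times\int_\Sigma\nabla_{\vy}\frac1{|\vy-\vx|}\,\dd S(\vx).
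\end{equation}

\section{A linear upper bound}
In this section there is a single active particle, with position $\vx$.

\begin{theorem}\label{thm:upper}
There are absolute constants $\kappa,C>0$ with the following property. Let $0<a\le R$, $s\ge\kappa R$, $L\ge s$, and $M\ge1$. If $\vz^\circ,\vz^f\in(\R^3)^{1+M}$ are $s$-spaced and lie in the same cube of side $L$, then
\[
\cost_R(\vz^\circ,\vz^f)\le C\,\frac{L^3}{a\,s}.
\]
In particular, if $L\le\Lambda sM^{1/3}$, the cost is at most $C\Lambda^3Ms^2/a$.
\end{theorem}

The proof will produce a large absolute constant $h$ and a small absolute constant $a_0\in(0,1)$. We take $\kappa\coloneqq6h/a_0$ and choose the unit of length so that $s=6h$. Then $a\le R\le a_0$, and it suffices to prove that $\cost_1(\vz^\circ,\vz^f)\le CL^3/a$. For the rest of this section we assume $a\le a_0$, decreasing $a_0$ finitely many times. The constants denoted by $C$ and those implicit in $O(\cdot)$ are absolute.

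\subsection{Travelling through the cloud}
A long journey of the active particle drags the passive ones along. To avoid them, we prescribe the journey in coordinates that move with the flow.

Let $\vY$ be $20$-spaced, and consider a broken line with at most five segments that misses the points $\vy_j$. Its \emph{detour} is the path obtained by projecting radially onto $\partial B_4(\vy_j)$ the part lying in $B_4(\vy_j)$, for every $j$.

\begin{lemma}\label{lem:travel}
Let $\xi\colon[0,T]\to\R^3$ be such a detour. There is a path $\gamma$ such that the maps $\Psi_t\coloneqq\Phi_{\gamma|_{[0,t]}}$ satisfy
\[
\gamma(t)=\Psi_t(\xi(t)),\qquad \|D\Psi_t-\I\|_\infty\le Ca\le\tfrac1{10},\qquad|\dot\gamma|\le2|\dot\xi| .
\]
Moreover, $\gamma|_{[0,t]}$ depends only on $\xi|_{[0,t]}$.
\end{lemma}
\begin{proof}
Cut each segment into consecutive pieces of unit length, except possibly the last. The image of each piece has length at most $1+4\pi$ and stays within distance $4$ of the piece. Hence
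\begin{equation}\label{regular}
\sup_{\vy\in\R^3}\int_0^T\frac{|\dot\xi(t)|}{(1+|\vy-\xi(t)|)^2}\,\dd t\le C .
\end{equation}
Consider the differential equation
\[
\partial_t\Psi=\widetilde\vG\big(\Psi(\cdot)-\Psi(\xi(t))\big)\,D\Psi(\xi(t))\,\dot\xi(t),\qquad\Psi_0=\mathrm{id},
\]
in the space $\mathrm{id}+C^1_b(\R^3;\R^3)$. Its right-hand side is piecewise continuous in $t$ and Lipschitz in $\Psi$ on bounded sets, so there is a unique local solution. Set $\gamma(t)\coloneqq\Psi_t(\xi(t))$. Since $\widetilde\vG(\mathbf0)=0$, we have $\dot\gamma=D\Psi_t(\xi)\dot\xi$, and so $\Psi_t=\Phi_{\gamma|_{[0,t]}}$.

As long as $\|D\Psi_t-\I\|_\infty\le1/10$, we have $|\Psi_t(\vy)-\gamma(t)|\ge\frac9{10}|\vy-\xi(t)|$ and $|\dot\gamma|\le2|\dot\xi|$. By \eqref{symbol},
\[
|\partial_t\Psi_t(\vy)|\le Ca|\dot\xi|,\qquad |\partial_tD\Psi_t(\vy)|\le Ca\,(1+|\vy-\xi|)^{-2}|\dot\xi| .
\]
Thus \eqref{regular} gives $\|D\Psi_t-\I\|_\infty\le Ca<1/10$, and the solution extends to $[0,T]$ with the stated bounds.
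\end{proof}

\subsection{Displacing all the particles in one tour}
We first construct loops that move one nearby particle and whose effect on the others is summable over a three-dimensional cloud.

\begin{lemma}\label{lem:loop}
There is an absolute constant $\eta\in(0,1/10]$ such that, for each $\vw\in\overline B_\eta$, there is a closed path $\Lambda_\vw\subset B_1$, based at the origin and of length at most $C/a$, with the following properties.
\begin{enumerate}
\item[(i)] The map $(\vw,\vy)\mapsto\Phi_{\Lambda_\vw}(\vy)$ is continuous.
\item[(ii)] A particle starting at $\vy$, with $|\vy|\ge3$, stays within $1/2$ of $\vy$ during the motion, and $|\Phi_{\Lambda_\vw}(\vy)-\vy|\le|\vy|^{-4}$.
\item[(iii)] If $|\vy+4\ve_1|\le\eta$, then $|\Phi_{\Lambda_\vw}(\vy)-\vy-\vw|\le\eta/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a circle of small radius $\rho$ with normal $\vn$, centred at the origin. Form its third finite difference with steps $\rho\ve_{k_1},\rho\ve_{k_2},\rho\ve_{k_3}$. This is a signed sum of eight translates of the circle. We turn it into a closed path $\lambda$ based at the origin by reaching each circle along a segment and returning along the same segment. Then
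\begin{equation}\label{moments}
\oint_\lambda P(\vx)\,\dd\vx=\mathbf 0\qquad\text{for every polynomial $P$ of degree at most $2$.}
\end{equation}
Put $f(\vy)\coloneqq1/|\vy|$. By \eqref{green},
\[
\vW_\lambda(-4\ve_1)=\pm\pi\rho^5\,\vn\times\nabla\partial_{k_1}\partial_{k_2}\partial_{k_3}f(-4\ve_1)+O(\rho^6).
\]
Since $f$ is harmonic and symmetric about the first axis, at $-4\ve_1$ we have
\[
\nabla\partial_1^3f=(\partial_1^4f)\,\ve_1\ne\mathbf 0,\qquad\nabla\partial_1^2\partial_2f=-\tfrac12(\partial_1^4f)\,\ve_2 .
\]
Choose $(\vn;k_1,k_2,k_3)$ equal to $(\ve_2;1,1,1)$, $(\ve_3;1,1,1)$, and $(\ve_3;1,1,2)$, and fix $\rho$ small. We obtain three loops $\lambda_1,\lambda_2,\lambda_3\subset B_1$ for which the vectors $\vW_{\lambda_i}(-4\ve_1)$ form a basis of $\R^3$.

Let $\lambda$ be one of these loops, possibly reversed and dilated by a factor in $[0,1]$, and let $|\vy|\ge5/2$. While $\vx(t)$ describes $\lambda$, the particle starting at $\vy$ is at $\vy(t)=\vy+\vG(\vy)\vx(t)+O(a|\vy|^{-2})$. Therefore
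\[
\vG(\vy(t)-\vx(t))=\vG(\vy-\vx(t))+\nabla\vG(\vy)\big[\vG(\vy)\vx(t)\big]+O(a^2|\vy|^{-4}).
\]
The second term on the right is linear in $\vx(t)$, so its integral vanishes by \eqref{moments}. Applying \eqref{moments} also to the Taylor expansion of $\vx\mapsto f(\vy-\vx)$, we get
\begin{equation}\label{oneloop}
\Phi_\lambda(\vy)=\vy+\tfrac{3a}2\vW_\lambda(\vy)+O(a^2|\vy|^{-4}),\qquad\vW_\lambda(\vy)=O(|\vy|^{-4}).
\end{equation}

Given $\vw\in\overline B_\eta$, write $\vw=\frac32\sum_it_i\vW_{\lambda_i}(-4\ve_1)$, so that $|t_i|\le C\eta$. We define $\Lambda_\vw$ as follows. For $i=1,2,3$, reverse $\lambda_i$ if $t_i<0$, describe it $\lfloor|t_i|/a\rfloor$ times, and then describe once its dilation by the fractional part of $|t_i|/a$. This last loop ensures (i).

There are at most $C\eta/a+3$ loops in total. By \eqref{oneloop} and induction on the loops, if $\eta$ and $a$ are small, a particle with $|\vy|\ge3$ stays within $C(\eta+a)$ of $\vy$, and its final displacement is at most $C(\eta+a)|\vy|^{-4}$. If $|\vy+4\ve_1|\le\eta$, each undilated loop displaces it by $\pm\frac{3a}2\vW_{\lambda_i}(-4\ve_1)+O(a(\eta+a))$, so its total displacement is $\vw+O((\eta+a)^2+a)$. We obtain (ii) and (iii) by choosing first $\eta$ and then $a_0$ small.
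\end{proof}

\begin{proposition}\label{prop:tour}
There is an absolute constant $\delta\ge20$ with the following property. Let $Q$ be a closed rectangular box with sides at least $1$, and let $|\vy_j-\vy_j'|\le b$ for all $j$. Assume that, for every $t\in[0,1]$, the points of $(1-t)\vY+t\vY'$ lie in $Q$ and, together with $\vx$, are $\delta$-spaced. Then
\[
\cost_1\big((\vx,\vY),(\vx,\vY')\big)\le C(1+b)\big(|Q|/a+\dist(\vx,Q)\big).
\]
\end{proposition}
\begin{proof}
By subdividing $[0,1]$, we may assume that $b\le\eta/2$. Note that $M\le C|Q|$.

We build a tree rooted at $\vx$. Take the points of a translate of $\Z^3$, aligned with $Q$, that lie in $Q$, and join $\vx$ to a corner of this grid. From the corner draw a segment along the first axis, from its grid points segments along the second axis, and from their grid points segments along the third. Finally, for each $j$, join a grid point nearest to $\vy_j$ to a leaf $p_j$ placed at $\vy_j+4\ve_1$. Accidental crossings are ignored, and a generic translate makes all the segments miss the points of $\vY$.

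Every path from the root has at most five segments. Taking detours, we get a map $\xi$ from the tree to the complement of the balls $B_4(\vy_j)$, of total length at most $C(|Q|+\dist(\vx,Q))$. Apply Lemma~\ref{lem:travel} to the paths from the root. By its last assertion, this assigns consistently to each point $p$ of the tree a diffeomorphism $\Psi_p$ and a position $\gamma(p)=\Psi_p(\xi(p))$. Moving the active particle along the tree from $\gamma(p)$ to $\gamma(p')$, in either direction, produces the map $\Psi_{p'}\circ\Psi_p^{-1}$.

Now let the active particle go around the tree, traversing each edge twice, and number the passive particles in the order in which their leaves are visited. Given $\vw=(\vw_1,\dots,\vw_M)\in(\overline B_\eta)^M$, insert the loop $\gamma(p_j)+\Lambda_{\vw_j}$ at the leaf $p_j$. The resulting closed path has length at most $C(|Q|/a+\dist(\vx,Q))$. Set
\[
H_j\coloneqq\Psi_{p_j}^{-1}\circ\Phi_{\gamma(p_j)+\Lambda_{\vw_j}}\circ\Psi_{p_j}.
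\]
When the active particle is at $\gamma(p)$ after $k$ loops, the map produced so far is $\Psi_p\circ H_k\circ\dots\circ H_1$. At the end it is $H_M\circ\dots\circ H_1$.

Relative to the base point of the $j$th loop, the position of $\Psi_{p_j}(\vy)$ is
\[
\Psi_{p_j}(\vy)-\Psi_{p_j}(\vy_j+4\ve_1)=\vy-\vy_j-4\ve_1+O\big(a|\vy-\vy_j-4\ve_1|\big).
\]
Since also $\|D\Psi_{p_j}^{-1}-\I\|_\infty\le Ca$, Lemma~\ref{lem:loop} gives
\begin{align*}
|H_j(\vy)-\vy-\vw_j|&\le\eta/4&&\text{if }|\vy-\vy_j|\le\eta/2,\\
|H_j(\vy)-\vy|&\le C|\vy_i-\vy_j|^{-4}&&\text{if }|\vy-\vy_i|\le1,\ i\ne j.
\end{align*}
As $\vY$ is $\delta$-spaced, $\sum_{j\ne i}|\vy_i-\vy_j|^{-4}\le C\delta^{-4}$. We fix $\delta$ so large that the bounds in the second line add up to at most $\eta/4$, for every $i$. By induction on $k$, the point $H_k\circ\dots\circ H_1(\vy_i)$ is within $\eta/4$ of $\vy_i$ for $k<i$, and within $\eta/2$ of $\vy_i+\vw_i$ for $k\ge i$. In particular,
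\[
H_M\circ\dots\circ H_1(\vy_i)=\vy_i+\vw_i+\vr_i(\vw),\qquad|\vr_i(\vw)|\le\eta/2,
\]
with $\vr_i$ continuous. The map $\vw\mapsto(\vy_i'-\vy_i-\vr_i(\vw))_i$ sends $(\overline B_\eta)^M$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding path takes $\vY$ exactly to $\vY'$.

It remains to check the separation. Between the loops, the particles are the images under $\Psi_p$ of $\xi(p)$ and of points within $2\eta\le1/5$ of the $\vy_i$. All distances are therefore greater than $\frac9{10}(4-\frac15)>3$. During a loop, the active particle moves by at most $1$ and each passive one by at most $1/2$. Hence all distances stay greater than $1$, and the cutoff plays no role.
\end{proof}

\subsection{Flattening the cloud}
We set
\[
\vS\coloneqq\diag(1,1,-2),\qquad\vA\coloneqq e^{\vS\log5}=\diag(5,5,1/25),\qquad\ve\coloneqq(1,1,1)/\sqrt3 .
\]
The next lemma realizes $\vA$ on a large ball. It is essential that the error does not grow with the radius.

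\begin{lemma}\label{lem:strain}
There is an absolute constant $C_*\ge1$ such that, for every $D\ge4$, there is a path $\gamma$ from $D\ve$ to $5D\ve$, outside $B_D$ and of length at most $C_*D^2/a$, with the following properties. Particles starting in $\overline B_{D/20}$ stay in $B_{D/2}$, the distance between two of them never falls below $1/C_*$ times its initial value, and
\[
|\Phi_\gamma(\vy)-\vA\vy|\le C_*a\qquad\text{for }\vy\in\overline B_{D/20}.
\]
\end{lemma}
\begin{proof}
The cutoff is irrelevant here. Dividing all lengths by $D$, we may work with $\vG$ and assume that $D=1$ and that the particle radius is $\varepsilon\coloneqq a/D\le a_0$.

Let $E$ be the ellipsoid with semi-axes $2,1,1$. For $\tau\in[-1,1]$, let $\gamma_\tau$ be the ellipse $\partial E\cap\{x_3=\tau\}$, oriented counterclockwise. By \eqref{green}, Fubini's theorem, and Theorem~\ref{thm:newton}, for $|\vy|\le1/2$,
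\[
\int_{-1}^1\vW_{\gamma_\tau}(\vy)\,\dd\tau=(-p_2y_2,\,p_1y_1,\,0)\eqqcolon\vB\vy,\qquad p_1<p_2 .
\]
Adding to $\vB$ its conjugate by the exchange of the first two axes gives a symmetric matrix with eigenvalues $0$ and $\pm(p_2-p_1)$. Since $\vS=\diag(1,0,-1)+\diag(0,1,-1)$, there are orthogonal matrices $\vO_1,\dots,\vO_4$ such that $\sum_i\vO_i\vB\vO_i^\top=(p_2-p_1)\vS$.

Let $\Gamma_\tau$ be a closed path based at $\ve$ that describes each ellipse $\vO_i\gamma_\tau$ once, reaching it and returning from it along the same arc. We take $\Gamma_\tau$ inside $\{1\le|\vx|\le2\}$ and of length at most $C$. Put $\vV_\tau\coloneqq\frac32\vW_{\Gamma_\tau}$. The average of $\vV_\tau(\vy)$ over $\tau\in[-1,1]$ is then $\overline\vV(\vy)=\nu\vS\vy$, where $\nu\coloneqq\frac34(p_2-p_1)>0$.

We claim that, for $\tau_k\coloneqq2(k\sqrt2-\lfloor k\sqrt2\rfloor)-1$, the sums
\begin{equation}\label{sums}
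\vZ_k\coloneqq\sum_{i=0}^{k-1}(\vV_{\tau_i}-\overline\vV)\quad\text{are bounded in }C^1(\overline B_{1/2}),\text{ uniformly in }k .
\end{equation}
Indeed, with $\rho=\sqrt{1-\tau^2}$,
\[
\vW_{\gamma_\tau}(\vy)=\int_0^{2\pi}\frac{\rho\,(-2\sin\phi,\cos\phi,0)}{|\vy-(2\rho\cos\phi,\rho\sin\phi,\tau)|}\,\dd\phi .
\]
The right-hand side is analytic in $(\rho,\tau,\vy)$, even in $\rho$, and zero for $\rho=0$. So $\vV_\tau(\vy)$ is smooth on $[-1,1]\times\overline B_{1/2}$ and vanishes at $\tau=\pm1$. After two integrations by parts, its $q$th Fourier coefficient in $\tau$ is $O(q^{-2})$ in $C^1(\overline B_{1/2})$. Summing geometric series, we obtain
\[
\|\vZ_k\|_{C^1}\le C\sum_{q\ge1}\frac1{q^2\,\dist(q\sqrt2,\Z)} .
\]
Since $\dist(q\sqrt2,\Z)\ge1/(4q)$, the points $q\sqrt2$ with $0\le q<2^{l+1}$ are $2^{-l-3}$-spaced modulo $1$. The terms with $2^l\le q<2^{l+1}$ thus add up to at most $C(l+1)2^{-l}$, and \eqref{sums} follows.

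Let the active particle describe $\Gamma_{\tau_0},\dots,\Gamma_{\tau_{k_*-1}}$, with $k_*\coloneqq\lceil(\log5)/(\nu\varepsilon)\rceil$. Let $\vy_k$ be the position, after $k$ loops, of a particle starting at $\vy_0\in\overline B_{1/20}$. As long as $\vy_k\in B_{1/3}$, the particle moves by $O(\varepsilon)$ during the next loop, and \eqref{circ} gives
\[
\vy_{k+1}=\vy_k+\varepsilon\vV_{\tau_k}(\vy_k)+O(\varepsilon^2).
\]
By \eqref{sums}, the points $\hat\vy_k\coloneqq\vy_k-\varepsilon\vZ_k(\vy_k)$ satisfy $\hat\vy_{k+1}=(\I+\varepsilon\nu\vS)\hat\vy_k+O(\varepsilon^2)$. The discrete Gr\"onwall lemma yields $\vy_k=e^{k\varepsilon\nu\vS}\vy_0+O(\varepsilon)$. In particular $|\vy_k|\le1/4+O(\varepsilon)<1/3$ for all $k\le k_*$, and $\vy_{k_*}=\vA\vy_0+O(\varepsilon)$.

We complete the path by the segment from $\ve$ to $5\ve$, which adds an error $O(\varepsilon)$. The total length is at most $C/\varepsilon$, and the velocity field has Lipschitz constant at most $C\varepsilon|\vu|$ on $B_{1/2}$. Therefore distances change by a bounded factor. Scaling back gives the statement.
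\end{proof}

Iterating the lemma amplifies the errors. We compensate for them in advance, by shadowing.

\begin{proposition}\label{prop:flat}
Let $\delta_*\coloneqq\delta+2C_*+2$, $D\ge40\delta$, and $m\ge1$. Assume that the points of $\vY$ lie in $\overline B_{D/40}$ and that $\vA^k\vY$ is $\delta_*$-spaced for $k=0,\dots,m$. Then
\[
\cost_1\big((D\ve,\vY),(5^mD\ve,\vA^m\vY)\big)\le C\,(D^3+25^mD^2)/a .
\]
\end{proposition}
\begin{proof}
For $k<m$, let $F_k$ be the map produced by the path of Lemma~\ref{lem:strain} with $5^kD$ in place of $D$. These paths can be concatenated, and their total length is at most $C25^mD^2/a$.

Fix a point $\vy$ of $\vY$. We look for $\vr_0,\dots,\vr_m\in\overline B_1$ such that
\begin{equation}\label{shadow}
F_k(\vA^k\vy+\vr_k)=\vA^{k+1}\vy+\vr_{k+1},\qquad k=0,\dots,m-1 .
\end{equation}
Put $\vf_k\coloneqq(F_k-\vA)(\vA^k\vy+\vr_k)$. This depends continuously on $\vr_k\in\overline B_1$, and $|\vf_k|\le C_*a$, because $|\vA^k\vy+\vr_k|\le5^kD/20$. Equation \eqref{shadow} reads $\vr_{k+1}=\vA\vr_k+\vf_k$. Denoting horizontal and vertical components by $'$ and $''$, we see that it holds if
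\[
\vr_k'=-\sum_{i=k}^{m-1}5^{k-i-1}\vf_i',\qquad r_k''=\sum_{i=0}^{k-1}25^{i+1-k}f_i'',\qquad k=0,\dots,m .
\]
The right-hand sides define vectors of norm at most $2C_*a\le1$, so Brouwer's theorem provides a solution.

Having done this for every particle, we use Proposition~\ref{prop:tour} in $[-D,D]^3$ to move each $\vy$ to $\vy+\vr_0$. We then follow the $m$ paths. By \eqref{shadow}, the passive particles are $(\delta_*-2)$-spaced at the start of each path, so they remain $2$-spaced throughout. Finally, we remove the displacements $\vr_m$ by Proposition~\ref{prop:tour} in the box
\[
[-5^mD,5^mD]^2\times[-25^{-m}D-1,\,25^{-m}D+1],
\]
whose volume is at most $C(D^3+25^mD^2)$.
\end{proof}

\subsection{Permuting a lattice}
Let $n=25^m$, with $m\ge2$, and $\mathcal L\coloneqq\{0,\dots,n-1\}^3$. We write a site as $\vg=(\vc,z)$, with $\vc\in\Z^2$, and expand its height as $z=\sum_{k=0}^{m-1}z_k25^k$, with $z_k\in\{0,\dots,24\}$. Choose a parity. We call the indices $k\in\{0,\dots,m-1\}$ of that parity \emph{free}, and the others \emph{guards}. The free digits will carry the routing, and the guards will keep the particles apart.

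We say that a permutation $\beta$ of $\mathcal L$ is a \emph{routing} if $\beta=\beta_{m-1}\circ\dots\circ\beta_0$, where $\beta_k$ is a permutation that changes only the digit $z_k$ and is the identity when $k$ is a guard. Let $w_k(\vg)$ be the digits of the height of $\beta(\vg)$. Using the bijection
\[
\sigma\colon\{0,\dots,24\}\to\{0,\dots,4\}^2,\qquad\sigma(w)\coloneqq(2w\bmod5,\ \lfloor w/5\rfloor),
\]
we define the perturbed sites
\[
\vP_\beta(\vg)\coloneqq(\vq_\beta(\vg),z),\qquad\vq_\beta(\vg)\coloneqq\vc+\sum_{k=0}^{m-1}5^{-k-1}\sigma(w_k(\vg)).
\]
Notice that $5^m\vq_\beta(\vg)\in\Z^2$, and that this vector is an injective function of $\beta(\vg)$, the same function for all routings.

\begin{lemma}\label{lem:net}
Let $\beta$ be a routing.
\begin{enumerate}
\item[(i)] For $t\in[0,1]$, the points $(1-t)\vg+t\vP_\beta(\vg)$, $\vg\in\mathcal L$, are $\frac16$-spaced.
\item[(ii)] For $k=0,\dots,m$, the points $\vA^k\vP_\beta(\vg)$, $\vg\in\mathcal L$, are $5^{-5}$-spaced.
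\end{enumerate}
\end{lemma}
\begin{proof}
(i) Sites at different heights remain at distance at least $1$. Two sites at the same height have the same digits $w_k=z_k$ at the guards. Hence each component of their offsets $\vq_\beta-\vc$ differs by at most $\frac45\sum_{i\ge0}25^{-i}=\frac56$, whereas some component of $\vc$ differs by at least $1$.

(ii) Let $k$ be a guard. Let $(\vq,z)$ and $(\hat\vq,\hat z)$ be the perturbed sites of $\vg$ and $\hat\vg$, and suppose that
\begin{equation}\label{close}
|\vq-\hat\vq|_\infty<5^{-k-1},\qquad|z-\hat z|<25^k .
\end{equation}
The integers $\lfloor25^{-k}z\rfloor$ and $\lfloor25^{-k}\hat z\rfloor$ differ by at most $1$, and are congruent modulo $25$ to $z_k$ and $\hat z_k$. The vectors $\lfloor5^{k+1}\vq\rfloor$ and $\lfloor5^{k+1}\hat\vq\rfloor$ differ by at most $1$ in each component. Since $k$ is a guard, they are congruent modulo $5$ to $\sigma(z_k)$ and $\sigma(\hat z_k)$.

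If the two integers were different, the first components of $\sigma(z_k)$ and $\sigma(\hat z_k)$ would differ by $\pm2$ modulo $5$, which is impossible. So the integers coincide and $z_k=\hat z_k$. Then the two vectors are congruent modulo $5$, and they coincide too. It follows that $\vg$ and $\hat\vg$ have the same $\vc$, the same $w_0,\dots,w_k$, and the same $z_{k+1},\dots,z_{m-1}$. These data are the coordinates of their images under the permutation $\beta_k\circ\dots\circ\beta_0$. Thus $\vg=\hat\vg$.

Therefore \eqref{close} fails for distinct sites, and the points $\vA^k\vP_\beta(\vg)$ are $\frac15$-spaced when $k$ is a guard. Every $k\in\{0,\dots,m\}$ is within $2$ of a guard, and $\vA^{\pm1}$ shrinks distances by a factor at most $25$. This proves (ii).
\end{proof}

We can now fix $h\coloneqq5^5\delta_*$.

\begin{proposition}\label{prop:perm}
Let $D\coloneqq100nh$. For every permutation $\pi$ of $\mathcal L$,
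\[
\cost_1\Big(\big(D\ve,(h\vg)_{\vg\in\mathcal L}\big),\big(D\ve,(h\pi(\vg))_{\vg\in\mathcal L}\big)\Big)\le Cn^3/a .
\]
\end{proposition}
\begin{proof}
Assume first that $\pi$ changes only the free digits of the height. By Lemma~\ref{lem:benes}, there are routings $\beta,\beta'$ with $\beta'\circ\pi=\beta$. Consequently $\vq_{\beta'}(\pi(\vg))=\vq_\beta(\vg)$ for every $\vg$. We move the particle labelled $\vg$ through the positions
\[
h\vg\;\to\;h\vP_\beta(\vg)\;\to\;h\vA^m\vP_\beta(\vg)\;\to\;h\vA^m\vP_{\beta'}(\pi(\vg))\;\to\;h\vP_{\beta'}(\pi(\vg))\;\to\;h\pi(\vg),
\]
each step being made for all $\vg$ together.

The first and last steps cost at most $Cn^3/a$, by Lemma~\ref{lem:net}(i) and Proposition~\ref{prop:tour} in $[0,nh]^3$. The second and fourth steps cost at most $C(D^3+nD^2)/a\le Cn^3/a$, by Lemma~\ref{lem:net}(ii) and Proposition~\ref{prop:flat}, which is used backwards in the fourth.

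In the third step the active particle is based at $5^mD\ve$. The passive ones lie above distinct points of $h\Z^2$, and have to be moved vertically by less than $h$. They lie in the box $[0,5^mnh]^2\times[0,h]$, of volume $n^3h^3$. By Proposition~\ref{prop:tour}, this step also costs at most $Cn^3/a$.

Since $\ve$ is invariant under permutations of the axes, the same bound holds if $\pi$ changes only the even digits, or only the odd digits, of any one coordinate. These groups of digits present $\mathcal L$ as a product of six sets. By Lemma~\ref{lem:benes}, every permutation of $\mathcal L$ is a composition of twelve permutations of this kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recall that $s=6h$ in our units. Translate the cube to $[L,2L]^3$. Let $m\ge2$ be the least integer for which $n=25^m$ satisfies $nh\ge4L$, and put $D\coloneqq100nh\le CL$.

Starting from $\vz^\circ$, join the active particle to $D\ve$ by two segments, of total length at most $CD$, that miss the passive particles. Apply Lemma~\ref{lem:travel} to the detour of this broken line. Along the resulting path all distances exceed $3$, and by \eqref{symbol} the flow moves each point by at most $CaD\le L/2$. At the end the passive particles are $5h$-spaced and the active one is within $L/2$ of $D\ve$. We bring it to $D\ve$ along a segment, which moves the passive particles by at most $Ca\le1$. They are now $3h$-spaced and lie in $[0,3L]^3$.

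Next we move each passive particle to a nearest point of $h\Z^3$, which belongs to $h\mathcal L$. The displacements are at most $h$, so the linear interpolation is $h$-spaced and Proposition~\ref{prop:tour} applies. Thus, at cost at most $Cn^3/a$, we have joined $\vz^\circ$ to a configuration with the active particle at $D\ve$ and the passive ones at distinct sites of $h\mathcal L$.

We do the same for $\vz^f$, and choose a permutation of $\mathcal L$ that takes the first assignment of sites to the second. Passive particles do not affect the motion of the others, so we may fill the empty sites with fictitious ones and apply Proposition~\ref{prop:perm}. By symmetry and the triangle inequality, $\cost_1(\vz^\circ,\vz^f)\le Cn^3/a\le CL^3/a$.
\end{proof}

\section{A lower bound for any number of active particles}
Let $s>R$ and $M=n^3$, where $n$ is now any large integer. Let $\boldsymbol\zeta_\vg$, for $\vg\in\{1,\dots,n\}^3$, be independent and uniformly distributed in $[0,s]^3$, and let $\pi$ be an independent uniform permutation of the sites. We consider the $s$-spaced configurations
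\begin{equation}\label{random}
\vy_\vg^\circ\coloneqq2s\vg+\boldsymbol\zeta_\vg,\qquad\vy_\vg^f\coloneqq\vy^\circ_{\pi(\vg)} .
\end{equation}

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $s/R$, such that the following holds with probability tending to $1$ as $n\to\infty$. For every $a>0$ and $N\ge1$, every well separated trajectory of \eqref{system} that takes the passive particles from $\vY^\circ$ to $\vY^f$ has length
\[
\ell\ge c\,\frac{Ms^2}{a\log M}.
\]
\end{theorem}

We choose units so that $R=1$, and allow the constants to depend on $s$. Put $K\coloneqq8s$. We say that a finite set of points is \emph{locked} if, for every $\vd$ with $|\vd|=2s$, the difference of two of its points is within $1/(4K^2)$ of $\vd$. The following lemma shows that a locked cluster can only be dispersed by flows that are appreciably non-affine across it.

\begin{lemma}\label{lem:lock}
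For every $\Delta>0$ there is $\omega_0>0$, depending only on $s$ and $\Delta$, with the following property. Along a well separated trajectory, consider passive particles $\vy_0,\dots,\vy_k$ whose initial positions form a locked set of diameter at most $\Delta$. If
\[
\omega\coloneqq a\sum_{i=1}^N\int_0^T\frac{|\vu_i(t)|}{|\vy_0(t)-\vx_i(t)|^3}\,\dd t\le\omega_0,
\]
then their final positions have diameter at most $\Delta'\coloneqq2K^2(\Delta+1)$.
\end{lemma}
\begin{proof}
The passive particles move with the velocity field
\[
\vv(t,\vy)\coloneqq\sum_i\widetilde\vG(\vy-\vx_i(t))\vu_i(t).
\]
Let $\vB(t)$ solve $\dot\vB=\nabla\vv(t,\vy_0(t))\vB$, with $\vB(0)=\I$. The field is divergence free near $\vy_0(t)$, so $\det\vB=1$. Set $\vq_j\coloneqq\vB^{-1}(\vy_j-\vy_0)$, and let $[0,t_*]\subset[0,T]$ be the largest interval on which
\begin{equation}\label{boot}
\|\vB^{-1}\|\le K,\qquad|\vq_j(t)-\vq_j(0)|\le\frac1{8K^2}\quad\text{for all }j .
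\end{equation}
On this interval $\|\vB\|\le K^2$, because $\det\vB=1$. Hence $|\vy_j-\vy_0|\le K^2(\Delta+1)$. By Taylor's formula and \eqref{symbol},
\[
|\dot\vq_j|=\big|\vB^{-1}\big(\vv(\vy_j)-\vv(\vy_0)-\nabla\vv(\vy_0)(\vy_j-\vy_0)\big)\big|\le C_\Delta\,a\sum_i\frac{|\vu_i|}{|\vy_0-\vx_i|^3}.
\]
If $C_\Delta\omega_0<1/(8K^2)$, the second inequality in \eqref{boot} is therefore strict at $t_*$.

Suppose that $\|\vB^{-1}(t_*)\|=K$. Then there is $\vd$ with $|\vd|=2s$ and $|\vB(t_*)\vd|=2s/K=1/4$. Since the initial set is locked, \eqref{boot} gives $j\ne j'$ with $|\vq_j(t_*)-\vq_{j'}(t_*)-\vd|\le1/(2K^2)$. It follows that $|\vy_j(t_*)-\vy_{j'}(t_*)|\le1/4+1/2<1$, which contradicts the separation. So both inequalities in \eqref{boot} are strict at $t_*$. Thus $t_*=T$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\vd_1,\dots,\vd_J$ on the sphere of radius $2s$ so that every point of this sphere is within $1/(8K^2)$ of one of them. Since $s<|\vd_l|_\infty\le2s$, there is $\vg_l\in\{-1,0,1\}^3\setminus\{\mathbf0\}$ with $|\vd_l-2s\vg_l|_\infty\le s$. If two sites differ by $\vg_l$, the difference of their positions in \eqref{random} has support $2s\vg_l+[-s,s]^3$. It is therefore within $1/(8K^2)$ of $\vd_l$ with positive probability.

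A cubic block of $(2J)^3$ sites contains $J$ disjoint pairs with differences $\vg_1,\dots,\vg_J$. So its initial positions form a locked set with a probability $\theta>0$ that depends only on $s$. Their diameter is at most $\Delta\coloneqq8Js$. Take $\lfloor n/(2J)\rfloor^3$ disjoint blocks. By independence and the law of large numbers, at least $cM$ of them are locked, with probability tending to $1$.

Given $\vY^\circ$, the probability that two given particles have targets within distance $\Delta'$ of each other is at most $C/(M-1)$. The expected number of blocks with final diameter at most $\Delta'$ is thus bounded. By Markov's inequality, with probability tending to $1$ at least $cM/2$ blocks are locked and have final diameter larger than $\Delta'$. This event does not involve $a$, $N$, or the trajectory.

On this event, pick one particle in each such block. Along any well separated trajectory from $\vY^\circ$ to $\vY^f$, Lemma~\ref{lem:lock} gives $\omega>\omega_0$ for each of them. Summing over these particles,
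\[
\frac{c\,\omega_0}2M\le a\sum_{i=1}^N\int_0^T|\vu_i(t)|\sum_{j=1}^M\frac1{|\vy_j(t)-\vx_i(t)|^3}\,\dd t .
\]
By the separation, the $k$th closest passive particle to $\vx_i(t)$ is at distance at least $k^{1/3}/C$. The inner sum is therefore at most $C\log M$, and $a\ell\ge c'M/\log M$. Restoring the unit of length gives the statement.
\end{proof}

The configurations \eqref{random}, with one active particle added at the origin, are $s$-spaced and lie in a cube of side $(2n+1)s$. Combining the two theorems, we obtain the answer to our question.

\begin{corollary}
Fix $0<a\le R$ and $s\ge\kappa R$. Let $\vz^\circ=(\mathbf0,\vY^\circ)$ and $\vz^f=(\mathbf0,\vY^f)$, with $\vY^\circ,\vY^f$ as in \eqref{random}. With probability tending to $1$ as $M=n^3\to\infty$,
\[
c\,\frac{Ms^2}{a\log M}\le\cost_R(\vz^\circ,\vz^f)\le C\,\frac{Ms^2}{a},
\]
where $C$ is absolute and $c>0$ depends only on $s/R$. On the same event, if $N$ active particles with speeds at most $U$ perform this rearrangement in time $T$ along a well separated trajectory, then $NUT\ge cMs^2/(a\log M)$.
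\end{corollary}

\begin{remark}
The proofs use only the scaling of the kernel, the bounds \eqref{symbol}, the identity \eqref{circ}, and incompressibility. For $a\le R$, these properties persist when a fixed multiple of $a^3\operatorname{Hess}|\vd|^{-1}$ is added to $\vG$. Hence, for $a\le R$, both theorems also hold for the kernel of Rotne, Prager, and Yamakawa, and for point tracers in the exact Stokes flow around one translating sphere. The disturbance flows created by passive spheres of finite size are not covered.
\end{remark}

\begin{remark}
The trajectories of Theorem~\ref{thm:upper} spread over a region of diameter of order $(L^3/s)^{1/2}$, and we make no claim for a container of size $L$. The constants are far from optimal. The proof of Theorem~\ref{thm:lower} relies on locked clusters, so it does not apply to permutations of a perfect lattice.
\end{remark}

\end{document}
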